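# Balance the covariances: a short proof of variance reduction in debiased semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased semi-supervised learning (DeSSL) uses unlabelled data to estimate a risk without bias. The main theorem of Schmutz, Humbert and Mattei gives the optimal weight of the unlabelled term and the resulting reduction in variance. The usual proofs compute the variance for every weight and then minimise it. We show that this computation can be skipped. At the optimal weight, the estimator has the same covariance with the surrogate loss of every data point, labelled or not, and the theorem follows in two further lines. The proof uses only independence and bilinearity of the covariance, and rests on a classical device from survey sampling. It also settles which data points should be used for debiasing, a question that previously required a separate optimisation.

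## 1 Introduction

Labels are expensive, and semi-supervised learning (SSL) tries to make up for their scarcity with unlabelled data. Many SSL methods add a label-free surrogate loss, such as an entropy or a pseudo-label loss, to the empirical risk. This biases the risk estimate. Schmutz et al. (2023) cancel the bias by subtracting the same surrogate averaged over the labelled points, and call the result DeSSL.

Ignoring the unlabelled data also gives an unbiased estimate, so the case for DeSSL rests on its variance. Theorem 3.1 of Schmutz et al. shows that the best weight multiplies the variance of this baseline by $1-\frac{n_u}{n}\rho^2$. Here $n_u/n$ is the unlabelled fraction and $\rho$ is the correlation between the loss and the surrogate. This is the theorem that we reprove. Their other guarantees (calibration, consistency, asymptotic normality and a Rademacher bound) combine unbiasedness with standard theory.

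### 1.1 Contributions

- We prove the variance theorem in full, including the range of weights for which DeSSL is at least as accurate as the baseline. The proof invokes no auxiliary result and never computes the variance of the correction term.
- We deduce in one more step that the tuned estimator is optimal among all linear reweightings of the same terms. This replaces the three-parameter optimisation in Appendix F of Schmutz et al.
- We apply the same argument to the trace of the asymptotic covariance.

The statements are known and the underlying principle is classical (see Section 2.3). Our contribution is the shorter derivation.

## 2 Semi-supervised risk estimation

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. copies of $(x,y)$, and let $r\in\{0,1\}^n$ record which labels are observed. We write $\mathcal L=\{i:r_i=1\}$ and $\mathcal U=\{i:r_i=0\}$, of sizes $n_l$ and $n_u$. Labels are *missing completely at random* (MCAR), meaning that $r$ is independent of the data. The data points therefore remain i.i.d. given $r$.

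Fix a parameter $\theta$, a loss $L=L(\theta;x,y)$ and a surrogate $H=H(\theta;x)$. Their values at the $i$th point are $L_i$ and $H_i$, and we set
$$c=\mathrm{Cov}(L,H),\qquad \rho=\mathrm{Corr}(L,H).$$
We assume only what is needed for the theorem to make sense: $n_l,n_u\ge1$, and $\mathbb V(L)$ and $\mathbb V(H)$ are finite and positive. Outside Section 3.4 and Appendix C, **all moments are conditional on $r$**.

### 2.1 Complete case: using the labelled points only

The baseline estimate of the risk $\mathbb E[L]$ is
$$\hat{\mathcal R}_{CC}=\frac1{n_l}\sum_{i\in\mathcal L}L_i,\qquad\text{with}\qquad \mathbb V(\hat{\mathcal R}_{CC})=\frac{\mathbb V(L)}{n_l}.$$

### 2.2 Adding a debiased surrogate

For $\lambda\in\mathbb R$, the DeSSL estimate is
$$\hat{\mathcal R}_\lambda=\hat{\mathcal R}_{CC}+\lambda D,\qquad D=\frac1{n_u}\sum_{i\in\mathcal U}H_i-\frac1{n_l}\sum_{i\in\mathcal L}H_i .$$
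It is unbiased because $\mathbb E[D]=0$. With one summand per data point, it reads
$$\hat{\mathcal R}_\lambda=\sum_{i\in\mathcal L}\frac{L_i-\lambda H_i}{n_l}+\sum_{i\in\mathcal U}\frac{\lambda H_i}{n_u}.\tag{1}$$

### 2.3 Existing proofs

The same estimator appears as PPI++ in prediction-powered inference (Angelopoulos et al., 2023), as an approximate control variate in Monte Carlo methods (Gorodetsky et al., 2020), and as a regression estimator in survey sampling (see Mozer, 2026). Its optimal weight is usually derived in one of three ways.

**Expansion.** Schmutz et al. (2023, Appendix E) establish that
$$\mathbb V(\hat{\mathcal R}_\lambda)=\frac{\mathbb V(L)}{n_l}-\frac{2\lambda c}{n_l}+\lambda^2\frac{n}{n_ln_u}\mathbb V(H),$$
locate the vertex of this parabola, and substitute it back. Recent accounts are more concise but take the same steps (Chen et al., 2026, Section 2.2; Gao et al., 2026, Appendix A).

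**Control variates.** One can compute $\mathbb V(D)$ and $\mathrm{Cov}(\hat{\mathcal R}_{CC},D)$ and insert them into the general control variate formula (Owen, 2013, Chapter 8). The minimisation then takes place in the proof of that formula.

**Regression.** One can first prove that
$$\mathbb V(\hat{\mathcal R}_\lambda)=\frac{\mathbb V(L)}n+\Big(\frac1{n_l}-\frac1n\Big)\mathbb V\Big(L-\frac{n\lambda}{n_u}H\Big)$$
and then apply least squares. Such decompositions are standard in double sampling (Cochran, 1977, Chapter 12) and in semi-supervised mean estimation (Zhang et al., 2019; van der Laan and van der Laan, 2026).

We use a different idea, which is not ours. An unbiased estimator has minimum variance when it is uncorrelated with the unbiased estimators of zero (Lehmann and Scheffé, 1950; Rao, 1952). For surveys repeated on several occasions, Patterson (1950) checked this condition one observation at a time and obtained the optimal variance as a covariance. Our proof is a direct, self-contained instance of his device. These three attributions are from memory and have not been checked against the originals.

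## 3 Variance reduction by balancing covariances

### 3.1 Where does the optimal weight come from?

By (1), the covariance of $\hat{\mathcal R}_\lambda$ with $H_i$ is
$$\frac{c-\lambda\mathbb V(H)}{n_l}\quad\text{for }i\in\mathcal L,\qquad\qquad \frac{\lambda\mathbb V(H)}{n_u}\quad\text{for }i\in\mathcal U.$$
These $n$ covariances always add up to $c$. The complete case puts all of $c$ on the labelled points, and $\lambda$ transfers the amount $\lambda\mathbb V(H)$ to the unlabelled ones. The best weight turns out to be the one that gives every point the same share, that is, $\lambda\mathbb V(H)=\frac{n_u}{n}c$.

### 3.2 How much variance does DeSSL remove?

**Theorem 3.1** (Schmutz et al., 2023). *The variance of $\hat{\mathcal R}_\lambda$ given $r$ is minimised over $\lambda\in\mathbb R$ by*
$$\lambda_{opt}=\frac{n_u}{n}\,\frac{\mathrm{Cov}(L,H)}{\mathbb V(H)},$$
*and*
$$\mathbb V(\hat{\mathcal R}_{\lambda_{opt}})=\Big(1-\frac{n_u}{n}\rho^2\Big)\mathbb V(\hat{\mathcal R}_{CC})\le\mathbb V(\hat{\mathcal R}_{CC}).$$
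*Moreover, $\mathbb V(\hat{\mathcal R}_\lambda)\le\mathbb V(\hat{\mathcal R}_{CC})$ for every $\lambda$ between $0$ and $2\lambda_{opt}$.*

The complete proof is in Appendix A. Each of the three routes above determines the whole parabola, including its leading coefficient, and then minimises it or quotes a lemma that does. Our proof needs neither step. It reads three covariances off (1). Two of them coincide, which proves optimality, and the third is the optimal variance itself. Since the theorem is elementary, the saving over the most concise earlier proofs is a few lines of algebra. The saving is larger for the next question.

### 3.3 Could other weights do better?

Schmutz et al. also consider debiasing with an arbitrary non-empty set $\mathcal A\subseteq\{1,\dots,n\}$:
$$\hat{\mathcal R}_{\lambda,\mathcal A}=\hat{\mathcal R}_{CC}+\frac{\lambda}{n_u}\sum_{i\in\mathcal U}H_i-\frac{\lambda}{|\mathcal A|}\sum_{i\in\mathcal A}H_i .$$
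They compute its variance afresh and optimise it over $\lambda$, $|\mathcal A\cap\mathcal L|$ and $|\mathcal A\cap\mathcal U|$. Because our three covariances concern individual points, they already cover every choice of weights.

**Proposition 3.2.** *Let $S=\sum_{i\in\mathcal L}a_iL_i+\sum_{i=1}^nb_iH_i$, where the weights are non-random given $r$ and satisfy $\sum a_i=1$ and $\sum b_i=0$. Then*
$$\mathbb V(S)=\mathbb V(\hat{\mathcal R}_{\lambda_{opt}})+\mathbb V(S-\hat{\mathcal R}_{\lambda_{opt}}).$$
*In particular, $\mathcal A=\mathcal L$ and $\mathcal A=\{1,\dots,n\}$ both minimise $\min_\lambda\mathbb V(\hat{\mathcal R}_{\lambda,\mathcal A})$. If $c\neq0$, no other set does.*

The proof is in Appendix B. Best linear unbiased estimators for more general designs are studied by Schaden and Ullmann (2020) and Merkouris (2022).

### 3.4 Asymptotic covariance

To study the minimiser in $\theta$, Schmutz et al. label each point independently with probability $\pi\in(0,1)$, and replace $n_l$ and $n_u$ by $\pi n$ and $(1-\pi)n$. Let $V$ be the Hessian of the risk at its minimiser $\theta^*$, assumed invertible, and put
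$$g=V^{-1}\nabla L(\theta^*;x,y),\qquad h=V^{-1}\nabla H(\theta^*;x).$$
Their sandwich covariance matrix is $\Sigma_\lambda=\mathbb E[\psi_\lambda\psi_\lambda^T]$, where
$$\psi_\lambda=\frac s\pi(g-\lambda h)+\frac{1-s}{1-\pi}\lambda h$$
and $s$ is a Bernoulli($\pi$) variable independent of $(x,y)$. The complete case corresponds to $\lambda=0$.

**Proposition 3.3.** *Suppose that $g$ and $h$ are square-integrable with $\mathbb E\|h\|^2>0$, and let $k=\mathbb E\langle g,h\rangle$. Then $\mathrm{Tr}\,\Sigma_\lambda$ is minimised by $\lambda^*=(1-\pi)k/\mathbb E\|h\|^2$, and*
$$\mathrm{Tr}\,\Sigma_{\lambda^*}=\mathrm{Tr}\,\Sigma_0-\frac{1-\pi}{\pi}\,\frac{k^2}{\mathbb E\|h\|^2}.$$

The proof is in Appendix C. Under the first-order condition $\mathbb E[g]=0$, we have $k=\mathrm{Tr}(V^{-1}KV^{-1})$, where $K$ is the cross-covariance of the two gradients. The proposition is then the optimisation statement in their Theorem 3.5. We do not reprove the convergence in law asserted there.

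## 4 Conclusion

The variance theorem for DeSSL reduces to one fact: the tuned estimator has covariance $c/n$ with every surrogate value. This fact explains the factor $n_u/n$ and identifies the optimal debiasing sets. As in the original theorem, $\lambda_{opt}$ is a population quantity. Estimating it from few labels has a cost, which Mani et al. (2025) analyse.

## Appendix A. Proof of Theorem 3.1, with comments

**Proof.** Let $T=\hat{\mathcal R}_{\lambda_{opt}}$. By independence, only the $i$th summand of (1) contributes to the covariance of $T$ with $H_i$ or $L_i$. Since $\lambda_{opt}\mathbb V(H)=n_uc/n$,
$$\mathrm{Cov}(T,H_i)=\frac{c-n_uc/n}{n_l}=\frac cn\quad(i\in\mathcal L),\qquad \mathrm{Cov}(T,H_i)=\frac{n_uc/n}{n_u}=\frac cn\quad(i\in\mathcal U).\tag{2}$$
As $D$ is a difference of two averages of the $H_i$, it follows that $\mathrm{Cov}(T,D)=0$. Hence $\hat{\mathcal R}_\lambda=T+(\lambda-\lambda_{opt})D$ has variance
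$$\mathbb V(\hat{\mathcal R}_\lambda)=\mathbb V(T)+(\lambda-\lambda_{opt})^2\,\mathbb V(D).\tag{3}$$
This is smallest at $\lambda_{opt}$. For $\lambda$ between $0$ and $2\lambda_{opt}$, it is at most its value at $0$, which is $\mathbb V(\hat{\mathcal R}_{CC})$. Finally, $T$ and $\hat{\mathcal R}_{CC}$ differ by a multiple of $D$, so
$$\mathbb V(T)=\mathrm{Cov}(T,\hat{\mathcal R}_{CC})=\frac1{n_l}\sum_{i\in\mathcal L}\mathrm{Cov}(T,L_i)=\frac{\mathbb V(L)-\lambda_{opt}c}{n_l}=\Big(1-\frac{n_u}n\rho^2\Big)\mathbb V(\hat{\mathcal R}_{CC}).\tag{4}$$
∎

**Remark A.1 (Is the range of weights sharp?).** Yes. The variable $D$ is a sum of independent non-constant terms, so $\mathbb V(D)>0$. By (3), the minimiser is unique, and any $\lambda$ outside the stated range does strictly worse than the complete case.

**Remark A.2 (Random augmentations).** The proof needs only that the pairs $(L_i,H_i)$ share one covariance matrix and are uncorrelated across $i$. It therefore also covers losses computed with random augmentations drawn i.i.d. across points.

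## Appendix B. Proof of Proposition 3.2

Keep $T=\hat{\mathcal R}_{\lambda_{opt}}$. In (2) and (4) we found that $\mathrm{Cov}(T,H_i)=c/n$ for all $i$, and that $\mathrm{Cov}(T,L_i)=(\mathbb V(L)-\lambda_{opt}c)/n_l=\mathbb V(T)$ for all $i\in\mathcal L$. Thus
$$\mathrm{Cov}(T,S)=\mathbb V(T)\sum_{i\in\mathcal L} a_i+\frac cn\sum_{i=1}^n b_i=\mathbb V(T).$$
So $T$ and $S-T$ are uncorrelated, which proves the identity.

Every $\hat{\mathcal R}_{\lambda,\mathcal A}$ has the form $S$, so its variance is at least $\mathbb V(T)$. The two stated sets attain this bound for a suitable $\lambda$, because $\hat{\mathcal R}_{\lambda,\mathcal L}=\hat{\mathcal R}_\lambda$ and $\hat{\mathcal R}_{\lambda,\{1,\dots,n\}}=\hat{\mathcal R}_{\lambda n_l/n}$.

Conversely, suppose that $c\ne0$ and that $(\lambda,\mathcal A)$ attains the bound. Then $\hat{\mathcal R}_{\lambda,\mathcal A}-T$ has zero variance. It is a linear combination of the independent non-constant variables $H_i$, so each $H_i$ has the same coefficient in both estimators. In $T$, these coefficients are non-zero on $\mathcal L$, which forces $\lambda\ne0$ and $\mathcal L\subseteq\mathcal A$. They are constant on $\mathcal U$, which forces $\mathcal A\cap\mathcal U$ to be empty or equal to $\mathcal U$. ∎

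## Appendix C. Proof of Proposition 3.3

Write $\psi=\psi_{\lambda^*}$. Since $\lambda^*\mathbb E\|h\|^2=(1-\pi)k$, labelled and unlabelled points are again balanced:
$$\mathbb E[\langle\psi,h\rangle\mid s=1]=\frac{k-(1-\pi)k}{\pi}=k,\qquad \mathbb E[\langle\psi,h\rangle\mid s=0]=\frac{(1-\pi)k}{1-\pi}=k.$$
The variable $w=\frac{1-s}{1-\pi}-\frac s\pi$ is a function of $s$ with mean zero, so $\mathbb E\langle\psi,wh\rangle=k\,\mathbb E[w]=0$. As $\psi_\lambda=\psi+(\lambda-\lambda^*)wh$, we get
$$\mathrm{Tr}\,\Sigma_\lambda=\mathbb E\|\psi_\lambda\|^2=\mathbb E\|\psi\|^2+(\lambda-\lambda^*)^2\,\mathbb E\|wh\|^2,$$
which is smallest at $\lambda^*$. The minimum is
$$\mathbb E\|\psi\|^2=\mathbb E\langle\psi,\psi_0\rangle=\frac{\mathbb E\|g\|^2-\lambda^*k}{\pi}=\mathrm{Tr}\,\Sigma_0-\frac{1-\pi}{\pi}\,\frac{k^2}{\mathbb E\|h\|^2}.$$
∎
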